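# Diffusion scores are as hard to sparsify as white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse scores have been proposed as a way to tie the cost of diffusion models to an intrinsic dimension. We ask how sparse a score can be. For every distribution on $\mathbb R^d$ and every noise level, the score obeys the sparse-approximation bound of white noise in dimension $d-k$, where $k$ is the intrinsic dimension of the data at that level. The bound holds in every dictionary, and its constant is sharp. We also determine, up to constants, the least sparsity possible in an orthonormal basis, and we prove lower bounds for regularized samplers that hold for every normalized target.

## 1 Introduction

Diffusion models turn noise into data by following the scores of noisy versions of the data distribution [2]. Their guarantees typically deteriorate with the dimension $d$.

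Taheri and Lederer [1] propose sparsity as a remedy. They assume that each score is close to a vector field with $s$ nonzero entries on average, and they constrain the output of the score network in $\ell_1$-norm. Their error bound after $T$ steps has a discretization term of order $s^2/T$. They interpret $s$ as an intrinsic dimension, and they suggest total variation, wavelets and Fourier bases as routes to further gains.

The reach of this program depends on how small $s$ can be. At very high noise, the score is almost white noise, which is known not to be sparse [3, 4]. The substantial question concerns small and moderate noise. There the score depends on an arbitrary data distribution, its support may move with the point, and the dictionary may be tailored to the data.

**Contribution.** We answer this question without smoothness or structural assumptions.

- We prove a sharp inequality between the dimension, the entropy and the accuracy of any approximation of a score by adaptively chosen subspaces (Theorem 3.1). At high accuracy it gives $s+k\ge(1-o(1))d$. Low intrinsic dimension therefore forces dense scores.
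- Let $\rho$ be the ratio of the noise's standard deviation to that of the noisy data. We show that the least sparsity possible in an orthonormal basis, at error $\varepsilon\le c\rho$ per coordinate, is of order $d\min\{1,\rho\sqrt{\log(1/\varepsilon)}\}$ (Theorem 3.4). Redundant dictionaries do better, but only by logarithmic factors (Theorem 3.5).
- We show that the obstruction reaches the generated samples. In particular, the sampler analyzed in [1] needs an $\ell_1$-scale of order $d$, whatever the network and the number of steps (Theorem 3.6).

**Paper outline.** Section 2 fixes the setting, and Section 3 states the main results. Section 4 contains three technical results, and Section 5 reviews related work. Section 6 gives examples that establish sharpness, and Section 7 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries on diffusion and sparse approximation

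**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $P_V$ for the orthogonal projection onto a subspace $V$. Logarithms are natural, $H$ is Shannon entropy, and $c,C>0$ are universal constants. The standard normal density and distribution function are $\phi$ and $\Phi$. Finally,
$$\operatorname{kl}(\delta,\gamma):=\delta\log\frac\delta\gamma+(1-\delta)\log\frac{1-\delta}{1-\gamma}.$$

### 2.1 Discrete-time diffusion

Let $\beta_t\in(0,1)$, $\alpha_t=1-\beta_t$ and $\bar\alpha_t=\alpha_1\cdots\alpha_t$. For data $X_0\sim Q_0$ and independent $Z\sim\mathcal N(0,I_d)$, let $q_t$ be the density of $X_t=\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}Z$. The sampler analyzed in [1] starts from $\hat X_T\sim\mathcal N(0,I_d)$ and iterates
$$\hat X_{t-1}=\alpha_t^{-1/2}\bigl(\hat X_t+\beta_tb_t(\hat X_t)+\sqrt{\beta_t}\,Z_t\bigr).\tag{1}$$
Here $b_t$ estimates $\nabla\log q_t$, and the $Z_t$ are independent standard Gaussian vectors. The law of $\hat X_0$ is $\hat P_0$.

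### 2.2 The normalized score

Dividing $X_t$ by $\sqrt{1-\bar\alpha_t}$ gives $Y=X+Z$, where $X$ is independent of $Z$. We allow $X$ to have any law, which covers all data distributions and all noise levels at once. Let $q$ be the density of $Y$, let $u=-\nabla\log q$, and put $U=u(Y)$. Differentiating the convolution gives
$$U=\mathbb E[Z\mid Y],\qquad \nabla u(Y)=I_d-\operatorname{Cov}(Z\mid Y)\preceq I_d.\tag{2}$$
Thus $U=-\sqrt{1-\bar\alpha_t}\,\nabla\log q_t(X_t)$ is the ideal noise prediction. Define
$$k:=\mathbb E\|X-\mathbb E[X\mid Y]\|^2=\mathbb E\|Z-U\|^2,\qquad J:=\mathbb E\|U\|^2=d-k.$$
We call $k$ the *intrinsic dimension* at this noise level. It is the optimal denoising loss, and its small-noise limit is the MMSE dimension of [5].

When $X$ has finite variance, the *noise fraction* is
$$\rho:=\sqrt{d/\operatorname{tr}\operatorname{Cov}(Y)}\in(0,1].$$
For data with unit average variance, $\rho=\sqrt{1-\bar\alpha_t}$. The Cramér–Rao inequality gives $J\ge d\rho^2$.

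### 2.3 Sparse approximation

A *dictionary* is any list of $m\ge d$ vectors, called atoms. It may depend on the law of $X$. For $0<s\le d$, a random vector $\hat U=\hat u(Y)$ is *$s$-sparse* if it lies in the span of a set $S(Y)$ of atoms with $\mathbb E|S(Y)|\le s$. We write $\Lambda:=\log(em/s)$.

Assumption 3.4 of [1] asks for fields $g_t$ that are $s$-sparse in the standard basis and satisfy
$$\frac1T\sum_{t=1}^T\bigl(\mathbb E\|\nabla\log q_t(X_t)-g_t(X_t)\|^2\bigr)^{1/2}\le\epsilon_0.\tag{3}$$
It also asks that they be analytic gradients. Our lower bounds do not need this.

## 3 Limits of score sparsity

### 3.1 The white-noise bound

**Theorem 3.1 (White-noise bound).** *Let $X$ have any law. Let $V$ be a random subspace that takes finitely many values and may depend on $Y$. Suppose that $0<\delta<\gamma<1$ and*
$$\mathbb E\dim V\le\delta J,\qquad \mathbb E\|P_VU\|^2\ge\gamma J.$$
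*Then*
$$H(V)\ \ge\ \frac J2\operatorname{kl}(\delta,\gamma).$$

The right side is the exponent of the number of subspaces needed for a standard Gaussian vector in dimension $J$. The theorem says that no score with energy $J$ does better, whatever the ambient dimension. Section 6 shows that the bound is asymptotically attained for all $\delta<\gamma$.

The theorem covers any sparsity pattern that determines a subspace. Examples are the active groups of a group lasso and the constant regions of a total-variation fit. For dictionaries, it takes the following form.

**Corollary 3.2 (Sparsity and codimension).** *Let $\hat U$ be $s$-sparse with $\mathbb E\|U-\hat U\|^2\le\eta^2J$, where $0<\eta<1$. If $s<J$, then*
$$(J-s)\log\frac1\eta\ \le\ s\log\frac{em}s+\frac s2\log\frac{eJ}s.\tag{4}$$
*In all cases,*
$$k+s\Bigl(1+\frac{3\Lambda}{2\log(1/\eta)}\Bigr)\ \ge\ d.\tag{5}$$

The population loss of any noise-prediction network is an upper bound on $k$. A network that denoises well therefore certifies that the score is dense. The corollary also applies to networks whose linear output layer reads $m$ hidden units, of which $s$ are active on average.

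**Corollary 3.3 (The sparsity assumption of [1]).** *Let $d\to\infty$, with $\mathbb E\|X_0\|^2\le d$ and $\bar\alpha_{\lceil T/2\rceil}\to0$.*

1. *If (3) holds in the standard basis with $\epsilon_0=o(\sqrt d)$, then $s\ge(1-o(1))d$.*
2. *If (3) holds with $\epsilon_0=O(1)$ in dictionaries of at most $d^a$ atoms, for fixed $a\ge1$, then $s\ge(1-o(1))\,d/(2a-1)$.*

### 3.2 The sparsest scores at a given noise level

At small noise, $J$ can be as small as $d\rho^2$, so Corollary 3.2 leaves room for sparsity of that order. Sampling guarantees, however, depend on the absolute error. We say that $\hat U$ has *accuracy* $\varepsilon$ if
$$\mathbb E\|U-\hat U\|^2\le\varepsilon^2d,$$
and we put $L:=\log(1/\varepsilon)$. Bounded total error corresponds to $\varepsilon=O(d^{-1/2})$.

For $\varepsilon\ge\rho$, no lower bound is possible, because isotropic Gaussian data allow $\hat U=0$. A constant factor below this threshold, the required sparsity is already of order $d\rho$, up to logarithms.

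**Theorem 3.4 (Orthonormal bases).** *Let $X$ have noise fraction $\rho$, and let $0<\varepsilon\le c\rho$. Every approximation of accuracy $\varepsilon$ that is $s$-sparse in an orthonormal basis satisfies*
$$s\ \ge\ c\,d\min\{1,\rho\sqrt L\}.$$
*Conversely, the uniform law on the cube with noise fraction $\rho$ admits such an approximation with $s\le Cd\min\{1,\rho\sqrt L\}$.*

Uniform coordinates are the motivating example of [1], and the theorem shows that they are optimal up to a constant. Even for them, bounded total error requires $s\ge cd$ once $\rho\ge1/\sqrt{\log d}$ and $d$ is large.

**Theorem 3.5 (Redundant dictionaries).** *Let $0<\varepsilon\le\rho/2$.*

1. *For every $X$ with noise fraction $\rho$ and every dictionary, an $s$-sparse approximation of accuracy $\varepsilon$ satisfies*
$$s\ \ge\ \frac{d\rho}{12\sqrt{\Lambda(1+\Lambda/L)}}.$$
2. *Let $n$ divide $d$, with $n\rho\sqrt L\le1/100$. There are an $X$ with noise fraction $\rho$ and a dictionary of at most $2^{n+1}d$ atoms that achieve accuracy $\varepsilon$ with $s\le Cd\rho\sqrt{L/n}$.*

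Consider dictionaries of polynomial size, $\varepsilon=d^{-\Theta(1)}$ and $\rho\ll(\log d)^{-3/2}$. Orthonormal bases need $s$ of order $d\rho\sqrt{\log d}$. Part 2 with $n\asymp\log d$ achieves order $d\rho$, and part 1 excludes anything below order $d\rho/\sqrt{\log d}$. We do not close this last gap of $\sqrt{\log d}$.

### 3.3 Consequences for sampling

A large score error need not produce poor samples [12], so we also study (1) directly. Score matching with a closed proper convex penalty $\Omega_t$ on the output has the population minimizer
$$b_t(x)=\operatorname*{arg\,min}_{b\in\mathbb R^d}\Bigl\{\tfrac12\|b-\nabla\log q_t(x)\|^2+\Omega_t(b)\Bigr\}.\tag{6}$$

**Theorem 3.6 (Regularized samplers).** *Let $\mathbb E\|X_0\|^2\le d$.*

1. *Suppose that $\bar\alpha_T\le1/200$ and that $\|b_t(x)\|_1\le d/20$ for all $x$ and $t$. Then*
$$\operatorname{KL}(Q_0\|\hat P_0)\ge(d/2-1)\log2.$$
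2. *Let $T\ge2$, and let $b_t$ be given by (6). Suppose that, for each $t\ge2$, the vector $b_t(\hat X_t)$ uses at most $s$ atoms of a countable dictionary on average. Put $A=\log(\alpha_1/\bar\alpha_T)$. Then, for all $r>0$,*
$$\mathbb P\bigl(\|\hat X_1\|\le r\sqrt d\bigr)\le\frac{4s}d\Bigl(1+\frac{\log(1/\beta_1)}A\Bigr)+\bigl(r^2e^{1-A/2}\bigr)^{d/2}.$$

The true $X_1$ lies in this ball with probability at least $1-r^{-2}$. Suppose that $T^{-O(1)}\le\beta_1\le1/2$ and $\bar\alpha_T\le T^{-2}$. If $s=o(d)$ and $T\to\infty$, the total variation error at the usual early-stopping time $t=1$ then tends to one.

The estimator of [1] satisfies $\|b_t\|_1\le\hat\kappa$, where $\hat\kappa$ is its fitted scale. Part 1 shows that it can succeed only if $\hat\kappa>d/20$. The main bound of [1] is conditional and contains approximation terms. Our results show that its sparsity hypothesis fails for $s\ll d$, and that no valid error bound can be small for $\hat\kappa\ll d$. They do not address the experiments of [1], which use a different sampler.

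## 4 Technical results

The first lemma is the only property of scores used in Theorem 3.1.

**Lemma 4.1 (One-sided Stein inequality).** *Let $\psi\in C^2(\mathbb R^d)$ be convex, with first and second derivatives of polynomial growth. Then*
$$\mathbb E\langle U,\nabla\psi(U)\rangle\le\mathbb E\Delta\psi(U).$$

The second lemma supplies the order $d\rho$ in Theorem 3.5.

**Lemma 4.2 (Correlation with a Gaussian).** *There is a function $G$ of $Y$ with $G\sim\mathcal N(0,I_d)$ and $\mathbb E\langle G,U\rangle\ge d\rho$.*

The third lemma supplies the factor $\sqrt L$ in Theorem 3.4. It expresses that a Gaussian mixture cannot leave a flat region quickly.

**Lemma 4.3 (Boundary layers).** *There is a universal $c_0>0$ with the following property. Let $d=1$, $\operatorname{Var}Y\le\rho^{-2}$ and $0<\varepsilon\le c_0\rho$. If a Borel set $B$ satisfies $\mathbb E[U^2\mathbf 1\{Y\notin B\}]\le\varepsilon^2$, then*
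$$\mathbb P(Y\in B)\ge c\min\{1,\rho\sqrt L\}.$$

## 5 Related work

Fletcher, Rangan, Goyal and Ramchandran [3] bound the sparse-approximation error of Gaussian vectors in arbitrary dictionaries. Akçakaya and Tarokh [4] treat uniform vectors on the sphere. These arguments rely on rotation invariance. Theorem 3.1 extends the Gaussian exponent to all scores, with $J$ in place of the dimension. Comparing $U$ directly with $Z$ gives only $J\lesssim s\Lambda$, which does not improve with the accuracy.

Stanczuk et al. [6] show that, at small noise, scores near a manifold point into its normal space. Zheng et al. [7] bound the loss of diffusion networks whose output lies in one fixed subspace. Li and He [8] argue empirically that predicting noise requires more capacity than predicting data. Karimian, Mohades and Lederer [9] study how many directions a truncated sampler must retain under power-law spectra. We are not aware of earlier lower bounds that cover arbitrary data, arbitrary noise levels and subspaces that move with the point.

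Chen et al. [10] obtain step counts governed by an intrinsic dimension of the data, without assuming sparse scores. Xun and Price [11] and Wang and Zhang [13] prove worst-case lower bounds on the number of score evaluations. Our bounds concern the representation of the score, and they hold for each target.

Our proofs borrow several ideas.

- Applying Stein's identity to exponential weights over projections is due to Leung and Barron [14]. Integrating the resulting differential inequality is in the spirit of Herbst's argument.
- Lemma 4.2 follows the transport proof of the logarithmic Sobolev inequality [15]. Its use with gradients of low complexity follows Eldan and Ledoux [16].
- Lemma 4.3 uses propagation of smallness as in Kovrijkine [17].
- The second part of Theorem 3.6 combines the degrees of freedom of the lasso [18] with a volume argument familiar from data-rate theorems in control [19].

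## 6 Examples

### 6.1 Theorem 3.1 is sharp

Fix $j\le d$. Let $X$ vanish in its first $j$ coordinates and be $\mathcal N(0,vI)$ in the others, with $v\ge d$. Then $(U_1,\dots,U_j)$ is standard Gaussian, and $j\le J\le j+1$.

Fix $\delta<\gamma<\gamma'<1$, and let $W$ be a uniformly random subspace of $\mathbb R^j$ of dimension $p=\lfloor\delta j\rfloor$. For $z\ne0$, the ratio $\|P_Wz\|^2/\|z\|^2$ has law $\operatorname{Beta}(p/2,(j-p)/2)$. By Stirling's formula, it exceeds $\gamma'$ with probability
$$\pi_j=\exp\bigl(-\tfrac j2\operatorname{kl}(\delta,\gamma')+o(j)\bigr).$$
Draw $\lceil j/\pi_j\rceil$ independent copies of $W$, and let $V$ be the one closest to $U$. For some realization of this family and all large $j$,
$$\mathbb E\|P_VU\|^2\ge\gamma'(1-e^{-j})j\ge\gamma J.$$
Moreover, $H(V)\le\frac J2\operatorname{kl}(\delta,\gamma')+o(J)$. Letting $\gamma'\downarrow\gamma$ matches Theorem 3.1.

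### 6.2 Corollary 3.2 is sharp

In the same example, let $j=ns$ with $n\ge2$, and let $v\to\infty$. Split the first $j$ coordinates into $s$ blocks. In each block, take as atoms an $\eta/2$-net of the unit sphere with $O_n(\eta^{1-n})$ points. One atom per block gives relative error at most $\eta$. As $\eta\to0$, both sides of (4) are $(1+o(1))(n-1)s\log(1/\eta)$.

### 6.3 A score that only looks sparse

For small $\rho$, take $j=\lceil100d\rho^2\rceil$ and choose $v$ instead to give noise fraction $\rho$. The first $j$ coordinates carry more than 99% of the score's energy. Yet accuracy $c\rho$ requires order $d\rho$ coordinates or more, by Theorem 3.4. Plots of the largest score entries therefore cannot establish sparsity at the accuracy that sampling guarantees need.

## 7 Conclusion

The sparsity of a score is bounded below by the codimension of the data, up to a sharp correction for the dictionary and the accuracy. Sparsity can be substantial at small noise, and uniform coordinates attain the optimum among orthonormal bases. Across a full noise schedule with bounded total error, no dictionary of polynomial size saves more than a constant factor.

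These limits concern the score itself. They do not exclude sparsity of the denoiser, or of the score after a Gaussian score has been subtracted. The exact logarithmic factor in Theorem 3.5 remains open.

## Appendix: Proofs

### A.1 Proof of Lemma 4.1

By conditional Jensen, $U$ and $\operatorname{Cov}(Z\mid Y)$ have moments of all orders. We may therefore apply Stein's identity in $Z$, conditionally on $X$. With (2), this gives
$$\mathbb E\langle U,\nabla\psi(U)\rangle=\mathbb E\langle Z,\nabla\psi(u(X+Z))\rangle=\mathbb E\operatorname{tr}\bigl(\nabla^2\psi(U)\nabla u(Y)\bigr).$$
Since $\nabla^2\psi\succeq0$ and $\nabla u\preceq I_d$, the trace is at most $\Delta\psi(U)$. ∎

### A.2 Proof of Theorem 3.1

*Step 1: a differential inequality.* Put $\pi_W=\mathbb P(V=W)$. For $\lambda,\mu\ge0$, define the convex function
$$\psi_{\lambda,\mu}(z)=\log\sum_W\pi_W\exp\Bigl(\frac{\lambda\|P_Wz\|^2-\mu\dim W}2\Bigr).$$
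A bar denotes the average over $W$ with weights proportional to these summands. Then
$$\nabla\psi_{\lambda,\mu}=\lambda\overline{P_Wz},\qquad 
\Delta\psi_{\lambda,\mu}=\lambda\,\overline{\dim W}+\lambda^2\Bigl(\overline{\|P_Wz\|^2}-\bigl\|\overline{P_Wz}\bigr\|^2\Bigr).$$
At $z=U$, set $y=\mathbb E\overline{\|P_WU\|^2}/J$ and $a=\mathbb E\overline{\dim W}/J$.

We have $\mathbb E\langle U,\overline{P_WU}\rangle=Jy$, so Cauchy–Schwarz gives $\mathbb E\|\overline{P_WU}\|^2\ge Jy^2$. Lemma 4.1 then yields $\lambda y\le\lambda a+\lambda^2(y-y^2)$. For $\lambda>0$, this reads
$$a\ge f_\lambda(y):=y-\lambda y(1-y).\tag{7}$$

*Step 2: integration along a path.* For $\xi\in[\delta,\gamma]$, choose
$$\lambda(\xi)=\frac{\xi-\delta}{\xi(1-\xi)},\qquad\mu(\xi)=\log\frac{\xi(1-\delta)}{\delta(1-\xi)}.$$
Then $\mu'=1/(\xi(1-\xi))$ and $f_{\lambda(\xi)}(\xi)=\delta$. Differentiating the last identity gives $f_\lambda'(\xi)=\lambda'/\mu'$. Since $f_\lambda$ is convex, (7) implies
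$$a\ge\delta+\frac{\lambda'}{\mu'}(y-\xi)\qquad\text{for }\xi>\delta.$$
Let $F(\xi)=\mathbb E\psi_{\lambda(\xi),\mu(\xi)}(U)$. Then $F(\delta)=0$ and
$$F'(\xi)=\frac J2(\lambda'y-\mu'a)\le\frac J2(\lambda'\xi-\mu'\delta).$$
We integrate by parts and use $\int_\delta^\gamma\lambda(\xi)\,d\xi=\operatorname{kl}(\delta,\gamma)$ to obtain
$$F(\gamma)\le\frac J2\bigl(\lambda(\gamma)\gamma-\mu(\gamma)\delta-\operatorname{kl}(\delta,\gamma)\bigr).$$

*Step 3: comparison.* Keeping only the summand $W=V$ in $\psi_{\lambda,\mu}$ gives
$$F(\gamma)\ge-H(V)+\frac J2\bigl(\lambda(\gamma)\gamma-\mu(\gamma)\delta\bigr).$$
The last two displays prove the theorem. ∎

### A.3 Proofs of Corollaries 3.2 and 3.3

*Corollary 3.2.* Let $V$ be the span of $S=S(Y)$, and let $h$ be the binary entropy. Subadditivity, concavity and $h(p)\le p\log(e/p)$ give
$$H(V)\le H(S)\le m\,h(\mathbb E|S|/m)\le s\Lambda.\tag{8}$$
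Suppose that $s<J$, and put $\delta=s/J$ and $\gamma=1-\eta^2$. Then $\mathbb E\|P_VU\|^2\ge\gamma J$. If $\delta<\gamma$, Theorem 3.1 gives
$$s\Lambda\ge(J-s)\log\frac1\eta-\frac J2h(\delta).$$
If $\delta\ge\gamma$, then $\eta^2\ge1-\delta$, so the right side is nonpositive and the inequality still holds. Now $Jh(\delta)\le s\log(eJ/s)$ proves (4). Since $J\le m$, (5) follows. It is trivial when $s\ge J$. ∎

*Corollary 3.3.* By (3), some $t\ge T/2$ has root mean square error at most $2\epsilon_0$. At this $t$,
$$J\ge d\rho^2\ge d(1-\bar\alpha_t)=(1-o(1))d,$$
and we may take $\eta=2\epsilon_0/\sqrt J$. If $s\ge J$, we are done. Otherwise, (4) gives
$$(J-s)\log(1/\eta)\le(a-1)s\log d+3d/2.$$
In part 1, $a=1$ and $\eta\to0$. In part 2, $\log(1/\eta)\ge\frac12\log d-O(1)$. Both claims follow. ∎

### A.4 Proof of Lemma 4.2

Let $F_i$ and $p_i$ be the conditional distribution function and density of $Y_i$ given $Y_{<i}$. The Knothe–Rosenblatt coordinates $G_i=\Phi^{-1}(F_i(Y_i\mid Y_{<i}))$ are independent standard Gaussians.

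As a function of $Y_i$, the coordinate $G_i$ is smooth and increasing, with derivative $p_i/\phi(G_i)$. Stein's identity holds for such functions by Tonelli's theorem. Hence
$$\mathbb E[G_iU_i]=\mathbb E[G_iZ_i]=\mathbb E\frac{p_i(Y_i\mid Y_{<i})}{\phi(G_i)}\ge\sqrt{2\pi e}\;e^{\mathbb E\log p_i(Y_i\mid Y_{<i})}\ge(\operatorname{Var}Y_i)^{-1/2}.$$
The first inequality is Jensen's. The second holds because conditioning reduces differential entropy and the Gaussian maximizes it at a given variance. Summing over $i$ and using the convexity of $v\mapsto v^{-1/2}$ completes the proof. ∎

### A.5 Proof of Lemma 4.3

Put $\theta=\sqrt\varepsilon$, $n=\lfloor L/8\rfloor$ and $\ell=\sqrt n/5$. Then $\theta\le e^{-4n}$. By choosing $c_0$ small, we may assume that $n$ is large and $\ell\ge1$.

Let $B'=B\cup\{|u|>\theta\}$ and $p=\mathbb P(Y\in B')$. Markov's inequality gives $p\le\mathbb P(Y\in B)+\varepsilon$. Since $\varepsilon\le c_0\min\{1,\rho\ell\}$, it suffices to derive a contradiction from
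$$p\le\min\{1,\rho\ell\}/200.$$

*Step 1: the density is small.* Stein's identity for the soft-thresholded $u$, together with $u'\le1$, gives
$$\mathbb E\bigl[|U|(|U|-\theta)_+\bigr]=\mathbb E\bigl[u'(Y)\mathbf 1\{|U|>\theta\}\bigr]\le p.$$
By Cauchy–Schwarz, $\mathbb E(|U|-\theta)_+\le p$. Thus $\bar q:=\sup q$ satisfies
$$2\bar q\le\int|q'|=\mathbb E|U|\le\varepsilon+(1+\theta)p\le2\rho\ell.$$

*Step 2: choice of an interval.* The density $q$ is positive and continuous, and it vanishes at infinity. Working outward from zero, we partition the line into bounded intervals on each of which $\max q=e\min q$.

By Chebyshev's inequality, the intervals with $\min q<\rho/50$ have total probability at most $1/4+4e/50<1/2$. The intervals in which $B'$ occupies more than half the length have total probability at most $2ep<1/2$. Hence some interval $I$ is of neither type. It also satisfies
$$|I\cap B'|\le50p/\rho\le\ell/4.$$
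Every point of $I$ therefore lies in a subinterval $I'$ of length $w=\min\{\ell,|I|\}$ with $|I'\setminus B'|\ge w/2$.

*Step 3: the derivative is small throughout $I$.* Averaging over translates of the lattice $\frac w{2n}\mathbb Z$, we find $n$ points of one translate in $I'\setminus B'$. At these points, $|q'|\le\theta\bar q$. The Lagrange interpolant of $q'$ at these points is bounded on $I'$ by
$$\theta\bar q\sum_{i=1}^n\frac{(2n)^{n-1}}{(i-1)!\,(n-i)!}\le(4e)^n\theta\bar q\le e^{-n}\bar q.$$

As a Gaussian mixture, $q$ is entire and satisfies $|q(y+iv)|\le e^{v^2/2}\bar q$. Cauchy's estimate with radius $\sqrt n$ bounds the interpolation remainder by
$$\frac{\ell^n}{n!}\sup_{\mathbb R}|q^{(n+1)}|\le\frac{n+1}{\sqrt n}\Bigl(\frac{\sqrt e}5\Bigr)^n\bar q\le2\sqrt n\,e^{-n}\bar q.$$
Thus $|q'|\le3\sqrt n\,e^{-n}\rho\ell$ on all of $I$.

*Step 4: contradiction.* We split the integral of $|q'|$ over $I\setminus B'$ and $I\cap B'$:
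$$\frac\rho{50}\le\max_Iq-\min_Iq\le\int_I|q'|\le\varepsilon+\frac\ell4\cdot3\sqrt n\,e^{-n}\rho\ell\le\rho\bigl(c_0+n^{3/2}e^{-n}\bigr).$$
This is false when $c_0$ is small enough. ∎

### A.6 Proof of Theorem 3.4

*Lower bound.* After a rotation, the basis is the standard one. Conditionally on the other coordinates $Y_{-i}$, the variable $Y_i$ is a one-dimensional Gaussian convolution with normalized score $u_i(\cdot,Y_{-i})$.

Choose $i$ uniformly at random. By Markov's inequality, with probability at least $1/2$ we have both
$$\operatorname{Var}(Y_i\mid Y_{-i})\le4\rho^{-2}\qquad\text{and}\qquad\mathbb E[(U_i-\hat U_i)^2\mid Y_{-i}]\le4\varepsilon^2.$$
On this event, we apply Lemma 4.3 with parameters $\rho/2$ and $2\varepsilon$ to the set where $\hat u_i(\cdot,Y_{-i})\ne0$. Averaging gives $s/d\ge c\min\{1,\rho\sqrt L\}$.

*Upper bound.* If $\rho>1/2$, keep all coordinates. Otherwise, the cube is $[-r,r]^d$ with $r=\sqrt{3(\rho^{-2}-1)}\ge1/\rho$. Put $w=\sqrt{2L}\ge1$, and keep $U_i$ exactly when $|Y_i|>r-w$. This event has probability at most $(w+\mathbb E|Z_i|)/r\le2w\rho$. Each discarded entry satisfies
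$$|U_i|=\frac{|\phi(r-Y_i)-\phi(r+Y_i)|}{\Phi(r-Y_i)-\Phi(-r-Y_i)}\le\frac{\phi(w)}{\Phi(1)-\Phi(-1)}\le\varepsilon.\qquad∎$$

### A.7 Proof of Theorem 3.5

**Part 1.** Let $V$ be the span of $S(Y)$, with law $\pi$, and take $G$ from Lemma 4.2. For a fixed subspace $W$, we have $\mathbb Ee^{\|P_WG\|^2/4}=2^{\dim W/2}$. Jensen's inequality gives
$$0\ge\mathbb E\log\sum_W\pi_W2^{-\dim W/2}e^{\|P_WG\|^2/4}\ge-H(V)-\frac s2+\frac14\mathbb E\|P_VG\|^2.$$
By (8), $\mathbb E\|P_VG\|^2\le6s\Lambda$. Consequently,
$$d\rho\le\mathbb E\langle P_VG,U\rangle+\mathbb E\langle G,U-P_VU\rangle\le\sqrt{6s\Lambda J}+\varepsilon d,$$
and so $d^2\rho^2\le24s\Lambda J$. There are two cases.

- If $J\le d\varepsilon^{3/2}$, then $s\Lambda\ge d\rho\,\varepsilon^{-1/2}/12\ge d\rho\sqrt L/12$. This implies the claim.
- If $J>d\varepsilon^{3/2}$, then (5) applies with $\eta=\varepsilon^{1/4}$ and gives $J\le6s(1+\Lambda/L)$. Hence $d^2\rho^2\le144s^2\Lambda(1+\Lambda/L)$.

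**Part 2.** We use $d/n$ independent blocks and describe one of them. Let $X$ be uniform on the $\ell_1$-ball of radius $r$ in $\mathbb R^n$, where
$$\frac{2r^2}{(n+1)(n+2)}=\rho^{-2}-1.$$
This gives noise fraction $\rho$. The atoms are the $n$ coordinate vectors and the $2^n$ sign vectors. Put $w=6\sqrt L$ and $\tau=2ne^{-w^2/2}$. The hypotheses imply
$$r\ge n/(2\rho)\ge8n^2w,\qquad\varepsilon\le1/100,\qquad\mathbb P(\|Z\|_\infty>w)\le\tau\le\varepsilon^{16}.$$

*The approximation.* Let $M(y)=\{i:|y_i|\le w\}$. Let $V(y)$ be spanned by $\operatorname{sign}(y)$ and the coordinate vectors indexed by $M(y)$. Call $y$ *deep* if
$$\|y\|_1+w\sqrt n+w|M(y)|\le r.$$
Set $\hat u(y)=0$ at deep points and $\hat u(y)=P_{V(y)}u(y)$ elsewhere.

*Its error.* Let $p(y)=\mathbb P(\|y-Z\|_1\le r)$. Then $q$ equals $p$ divided by the volume of the ball, and
$$p(y)u(y)=\mathbb E\bigl[Z\,\mathbf 1\{\|y-Z\|_1\le r\}\bigr].$$
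On $\{\|z\|_\infty\le w\}$, the norm $\|y-z\|_1$ equals
$$\sum_{i\notin M(y)}\operatorname{sign}(y_i)(y_i-z_i)+\sum_{i\in M(y)}|y_i-z_i|,$$
which is a function of $P_{V(y)}z$. The indicator above thus agrees, outside an event of probability $\tau$, with an indicator that is independent of $Z-P_{V(y)}Z$. Bessel's inequality gives $\|u(y)-P_{V(y)}u(y)\|\le\sqrt\tau/p(y)$.

At a deep point, the same formula gives $1-p(y)\le2\tau$, so $\|u(y)\|\le\sqrt{2\tau}/p(y)$. In both cases,
$$\|U-\hat U\|\le\min\{\sqrt{2\tau}/p(Y),\ \|U\|\}.$$
Comparing the volumes of the balls of radii $r+nw$ and $r$ yields
$$\mathbb P(p(Y)\le\varepsilon^6)\le\varepsilon^6(1+nw/r)^n+\tau\le3\varepsilon^6.$$
Since $\mathbb E\|U\|^4\le3n^2$, we obtain $\mathbb E\|U-\hat U\|^2\le2\varepsilon^4+3n\varepsilon^3\le n\varepsilon^2$.

*Its sparsity.* Let $N=\#\{i:|X_i|\le2w\}$ and $D=r-\|X\|_1$. Outside an event of probability $2\tau$, we have $\|Z\|_\infty\le w$ and $\langle\operatorname{sign}X,Z\rangle\le w\sqrt n$. Then $|M(Y)|\le N$ and $\|Y\|_1\le\|X\|_1+w\sqrt n+2wN$. If in addition $Y$ is not deep, then
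$$D<2w\sqrt n+3wN.$$
This excludes $N=n$, because $r\ge8n^2w$.

The vector $(|X_1|,\dots,|X_n|,D)/r$ is uniform on the simplex. For $j<n$, the joint density of $D$ and any $j$ of the $|X_i|$ is therefore at most $(n/r)^{j+1}$. So the expected number of atoms is at most
$$2\tau(n+1)+\sum_{j<n}(1+j)\binom nj\Bigl(\frac{2wn}r\Bigr)^j\frac{nw(2\sqrt n+3j)}r\le C\rho\sqrt{nL},$$
where we used $\binom nj(2wn/r)^j\le1/j!$. Summing over the $d/n$ blocks completes the proof. ∎

### A.8 Proof of Theorem 3.6

**Part 1.** Unrolling (1) gives
$$\sqrt{\bar\alpha_T}\,\hat X_0=\Gamma+\sum_{t=1}^T\beta_t\sqrt{\bar\alpha_T/\bar\alpha_t}\;b_t(\hat X_t),$$
where $\Gamma$ is Gaussian with covariance at least $I_d$. The coefficients in the sum add up to at most $2$, because $\beta_t\bar\alpha_t^{-1/2}\le2(\bar\alpha_t^{-1/2}-\bar\alpha_{t-1}^{-1/2})$.

Let $E=\{x:\|x\|_1\le\sqrt2\,d\}$. Markov's inequality gives $Q_0(E)\ge1/2$. If $\hat X_0\in E$, then $\|\Gamma\|_1\le d/5$. Hence
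$$\hat P_0(E)\le(2\pi)^{-d/2}\frac{(2d/5)^d}{d!}\le2^{-d}.$$
By data processing, $\operatorname{KL}(Q_0\|\hat P_0)\ge Q_0(E)\log(1/\hat P_0(E))-\log2$, which proves the claim.

**Part 2.** Fix $t\ge2$. Put $\omega=1/(1-\bar\alpha_t)$ and $\Psi(x)=x+\beta_tb_t(x)$. With $v_t=(1-\bar\alpha_t)/\bar\alpha_t$, we have
$$\theta_t:=1-\beta_t\omega=v_{t-1}/v_t\in(0,1).$$
By (2), $\nabla^2\log q_t\succeq-\omega I_d$. Proximal maps are firmly nonexpansive, so $b_t$ is locally Lipschitz and
$$\|b_t(x)-b_t(x')\|^2\le\langle b_t(x)-b_t(x'),\nabla\log q_t(x)-\nabla\log q_t(x')\rangle.\tag{9}$$

*Step 1: injectivity.* If $\Psi(x)=\Psi(x')$, then (9) gives $\|x-x'\|^2\le\beta_t\omega\|x-x'\|^2$. Hence $x=x'$.

*Step 2: the Jacobian.* Let $N_t(x)$ be the least number of atoms whose span contains $b_t(x)$. A locally Lipschitz map has zero derivative almost everywhere on its zero set. Applying this to $b_t-P_Wb_t$, for each of the countably many spans $W$, shows that $\operatorname{rank}\nabla b_t\le N_t$ almost everywhere.

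Let $\zeta$ be an eigenvalue of $\nabla b_t(x)$ with complex unit eigenvector $z$. We take the infinitesimal form of (9) along the real and imaginary parts of $z$ and add the two inequalities:
$$|\zeta|^2\le\operatorname{Re}(\zeta)\;z^*\nabla^2\log q_t(x)\,z.$$
This forces $\operatorname{Re}\zeta\ge-\omega$, and so $|1+\beta_t\zeta|\ge\theta_t$. At most $N_t$ eigenvalues are nonzero. Therefore $|\det\nabla\Psi|\ge\theta_t^{N_t}$ almost everywhere.

*Step 3: volume.* Take a measure with density at most $K$, weight it by $\theta_t^{N_t}$, and push it forward by $\Psi$. By the area formula and Steps 1 and 2, the result has density at most $K$. Adding independent noise preserves this bound, and scaling by $\alpha_t^{-1/2}$ multiplies it by $\alpha_t^{d/2}$.

Let $\Xi=\sum_{t=2}^TN_t(\hat X_t)\log(1/\theta_t)$. By induction over $t$, every Borel set $E$ satisfies
$$\mathbb E\bigl[e^{-\Xi}\mathbf 1\{\hat X_1\in E\}\bigr]\le(2\pi)^{-d/2}e^{-Ad/2}\operatorname{vol}(E).$$
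The ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$. Hence
$$\mathbb P\bigl(\|\hat X_1\|\le r\sqrt d,\ \Xi\le Ad/4\bigr)\le\bigl(r^2e^{1-A/2}\bigr)^{d/2}.$$
Finally, $\mathbb E\Xi\le s\log(v_T/v_1)\le s(A+\log(1/\beta_1))$. Markov's inequality for the event $\Xi>Ad/4$ completes the proof. ∎
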